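# Satisficing Decisions Are Robust Decisions

Claude

*Autonomous unpublished manuscript*

### A Short Proof by Intersecting Intervals

**Abstract.** Kurtz and van Parys (2026, Theorem 1) show that a convex-concave satisficing problem has an optimal solution which also solves a robust problem at some radius. Their proof combines Lagrangian duality over measures, a strictly concave perturbation, Berge's maximum theorem and a limit argument. We give a short proof which needs only the definition of convexity and basic facts about compact sets. Each decision determines an interval of radii. Any two of these intervals meet, and any point common to all of them is the required radius. The proof needs neither a strictly convex regularizer nor joint continuity of the cost. It also shows that every optimal satisficing solution is robust, at one common radius.

## 1. Introduction

Consider a cost $f(x,p)$ which depends on a decision $x\in X$ and an unknown parameter $p\in P$, where $X$ and $P$ are subsets of real topological vector spaces. We are given a prediction $p_0\in P$, whose error is measured by $d(p_0,p)\in[0,\infty]$ with $d(p_0,p_0)=0$. Write

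$$
P_\gamma:=\{p\in P: d(p_0,p)\le\gamma\},\qquad P_\infty:=\{p\in P: d(p_0,p)<\infty\}.
$$

The *robust* formulation with radius $\gamma\ge 0$ is

$$
v^\star_{wc}(\gamma):=\min_{x\in X}v_{wc}(x,\gamma),\qquad v_{wc}(x,\gamma):=\max_{p\in P_\gamma}f(x,p),
$$

and $X_{rob}(\gamma)$ is its set of minimizers. The *satisficing* formulation with target $f_0\in\mathbb R$ is

$$
\begin{array}{rl}
\displaystyle\min_{x\in X,\ \alpha\ge0} & \alpha\\[2pt]
\text{s.t.} & f(x,p)\le f_0+\alpha\, d(p_0,p)\quad\forall p\in P_\infty .
\end{array}
\tag{SAT}
$$

Its optimal value is $\alpha_{sat}$ and its set of optimal decisions is $X_{sat}$.

### 1.1 From Targets to Radii

One formulation asks the decision maker for a radius and the other for a target. The following result says that, under convexity, choosing a target amounts to choosing a radius.

**Theorem 1** (Kurtz and van Parys 2026, Theorem 1). *Suppose that $X$ and $P_\infty$ are compact and convex, and that there is a continuous strictly convex function $\psi:P_\infty\to\mathbb R_+$. Suppose that $f$ is jointly continuous, convex in $x$ and concave in $p$, and that $d(p_0,\cdot)$ is convex and lower semicontinuous. Put $\gamma_{\max}:=\max_{p\in P_\infty}d(p_0,p)$. If (SAT) is feasible and*

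$$
\min_{x\in X}f(x,p_0)\le f_0\le\min_{x\in X}\max_{p\in P_\infty}f(x,p),
$$

*then some $x_{sat}\in X_{sat}$ belongs to $X_{rob}(\gamma)$ for some $\gamma\in[0,\gamma_{\max}]$.*

This is the result we reprove. Of the four theorems in that paper, it is the one with a long proof. The other three concern adversarial regret and are not revisited here.

### 1.2 Literature Review

The satisficing model is due to Long et al. (2023). Wang et al. (2025) show that, for the Wasserstein distance and convex objectives, it has the same family of solutions as the distributionally robust model. Zhao et al. (2026, Theorem 2) obtain a related correspondence for conformal scores under convexity and duality conditions. They dualize the robust problem, prove that the optimal satisficing value is convex in the target, and find the radius from a subgradient condition.

Kurtz and van Parys (2026, Appendix B) prove Theorem 1 in two stages. Their Proposition 2 treats costs which are strictly concave in $p$. There, strong duality supplies a multiplier which is a measure on the radii, and a strict concavity lemma forces it to be a point mass. They then apply the proposition to $f-\varepsilon\psi$, prove joint continuity of $v_{wc}$ with Berge's theorem, and let $\varepsilon\to0$.

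Our argument borrows from classical minimax theory. Mixing two strategies whose payoffs slope in opposite directions is a standard device for convex games; see Bohnenblust et al. (1950) and Kneser (1952). Intersecting level sets is the method of Joó (1980) and Komiya (1988), and our last step is Helly's theorem on the line. Steps 2 and 3 below amount to a one-dimensional minimax argument, for which one could cite Sion (1958). We prove them directly. Since radii are ordered, we need neither the induction nor the separation or connectedness argument found in elementary proofs of the general minimax theorem.

### 1.3 Contributions

- We give a self-contained proof of Theorem 1 which uses no duality, subgradients, minimax theorem or perturbation.
- We remove the function $\psi$ from the hypotheses and weaken joint continuity to semicontinuity in each argument.
- We show that a single radius serves all of $X_{sat}$. In particular, Proposition 2 of Kurtz and van Parys (2026), which says that every satisficing solution is robust at some radius, holds without strict concavity.

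## 2. Satisficing with a Common Radius

### 2.1 Main Result

**Assumption 1.**

1. The sets $X$ and $P_\infty$ are compact and convex.
2. The cost $f:X\times P_\infty\to\mathbb R$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $p$.
3. The function $d(p_0,\cdot)$ is convex and lower semicontinuous, and $\gamma_{\max}:=\sup_{p\in P_\infty}d(p_0,p)$ is finite.
4. Problem (SAT) is feasible, and $f_0\le\max_{p\in P_\infty}f(x,p)$ for every $x\in X$.

**Theorem 2.** *Under Assumption 1 there is a radius $\gamma_{sat}\in[0,\gamma_{\max}]$ such that*

$$
\emptyset\ne X_{sat}\subseteq X_{rob}(\gamma_{sat})
\qquad\text{and}\qquad
v^\star_{wc}(\gamma_{sat})=f_0+\alpha_{sat}\gamma_{sat}.
$$

The hypotheses of Theorem 1 imply Assumption 1, since $\gamma_{\max}$ is there a value of $d(p_0,\cdot)$ on $P_\infty$ and so is finite. Hence Theorem 2 contains Theorem 1. Appendix A shows that allowing the cost $+\infty$ changes nothing.

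The idea is as follows. The worst-case cost of a satisficing solution never exceeds the line $\gamma\mapsto f_0+\alpha_{sat}\gamma$. It therefore suffices to find one radius at which no decision has a worst-case cost strictly below that line.

**Proof of Theorem 2.** Each constraint of (SAT) defines a closed set of pairs $(x,\alpha)$. Capping $\alpha$ at a feasible value leaves a nonempty compact feasible set, so $X_{sat}\neq\emptyset$. Each $P_\gamma$ is compact and contains $p_0$, so the maximum defining $v_{wc}$ is attained. Let $\Gamma:=[0,\gamma_{\max}]$, and for $x\in X$ define

$$
g_x(\gamma):=v_{wc}(x,\gamma)-f_0-\alpha_{sat}\gamma,
\qquad
I_x:=\{\gamma\in\Gamma: g_x(\gamma)\ge0\}.
$$

**Step 1 (Each $I_x$ is a nonempty compact interval).** Let $p_1,p_2$ be worst cases for $x$ at radii $\gamma_1,\gamma_2$, and let $\lambda\in[0,1]$. The point $\lambda p_1+(1-\lambda)p_2$ lies in $P_{\lambda\gamma_1+(1-\lambda)\gamma_2}$ and has cost at least $\lambda f(x,p_1)+(1-\lambda)f(x,p_2)$. Thus $g_x$ is concave and $I_x$ is an interval. It is compact because it is the projection onto $\Gamma$ of the compact set

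$$
\{(p,\gamma)\in P_\infty\times\Gamma:\ d(p_0,p)\le\gamma,\ \ f(x,p)\ge f_0+\alpha_{sat}\gamma\}.
$$

The upper semicontinuous function $f(x,\cdot)-\alpha_{sat}d(p_0,\cdot)$ attains its maximum $m$ over $P_\infty$ at some $\hat p$. We claim that $m\ge f_0$. If $\alpha_{sat}=0$, this is Assumption 1(4). If $\alpha_{sat}>0$ and $m<f_0$, choose $\varepsilon\in(0,\alpha_{sat}]$ with $m+\varepsilon\gamma_{\max}\le f_0$. Then $(x,\alpha_{sat}-\varepsilon)$ is feasible in (SAT), contradicting the minimality of $\alpha_{sat}$. Hence $g_x(d(p_0,\hat p))\ge m-f_0\ge0$, and $I_x\ne\emptyset$.

**Step 2 (Any two intervals meet).** Suppose that $r:=\max I_y<s:=\min I_z$ for some $y,z\in X$. Then

$$
g_y(r)\ge0>g_y(s)\qquad\text{and}\qquad g_z(r)<0\le g_z(s).
$$

The differences $g_y(s)-g_y(r)$ and $g_z(s)-g_z(r)$ have opposite signs. So for some $\lambda\in(0,1)$ the concave function

$$
h:=\lambda g_y+(1-\lambda)g_z
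$$

takes the same value $c$ at $r$ and at $s$. By concavity, $h\ge c$ on $(r,s)$ and $h\le c$ on $\Gamma\setminus(r,s)$. Both $g_y$ and $g_z$ are negative on $(r,s)$, and hence so is $h$. It follows that $c<0$, and therefore $h<0$ on all of $\Gamma$.

Now let $w:=\lambda y+(1-\lambda)z\in X$. As a maximum of convex functions, $v_{wc}(\cdot,\gamma)$ is convex, so $g_w\le h<0$ on $\Gamma$. Thus $I_w=\emptyset$, contradicting Step 1.

**Step 3 (A common radius).** Put $\gamma_{sat}:=\sup_{z\in X}\min I_z$. By Step 2, $\min I_x\le\gamma_{sat}\le\max I_x$ for every $x\in X$, so $\gamma_{sat}$ lies in every $I_x$. For all $x_{sat}\in X_{sat}$ and $x\in X$ we obtain

$$
v_{wc}(x_{sat},\gamma_{sat})\ \le\ f_0+\alpha_{sat}\gamma_{sat}\ \le\ v_{wc}(x,\gamma_{sat}).
$$

The first inequality holds because $(x_{sat},\alpha_{sat})$ is feasible in (SAT), and the second because $\gamma_{sat}\in I_x$. Hence $x_{sat}\in X_{rob}(\gamma_{sat})$. Taking $x=x_{sat}$ gives the value of $v_{wc}^\star(\gamma_{sat})$. ∎

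### 2.2 Limits of the Correspondence

The first example displays the intervals and shows that the inclusion in Theorem 2 can be strict.

> **Example 1.** Take $X=[0,1]$, $P=[0,2]$, $p_0=0$, $d(p_0,p)=|p|$, $f(x,p)=1+x(p-1)$ and $f_0=1/2$. The constraint in (SAT) is affine in $p$, so it suffices to impose it at $p=0$ and $p=2$. This gives $x\ge1/2$ and $\alpha\ge 1/4+x/2$. Hence $X_{sat}=\{1/2\}$, $\alpha_{sat}=1/2$ and
> $$g_x(\gamma)=(x-\tfrac12)(\gamma-1).$$
> The interval $I_x$ is $[0,1]$ for $x<1/2$, is $[0,2]$ for $x=1/2$, and is $[1,2]$ for $x>1/2$. The only common point is $\gamma_{sat}=1$, where $X_{rob}(1)=[0,1]$.

The second example is from Kurtz and van Parys (2026, Appendix B). It has a cost which is not strictly concave and satisficing solutions which are not robust. We check that it is consistent with Theorem 2.

> **Example 2.** Take $X=[0,2]$, $p_0=0$, $d(p_0,p)=|p|$, $f(x,p)=(x-1)^2+p$ and $f_0=1/4$. With $P=\mathbb R$ we have $\alpha_{sat}=1$ and $X_{sat}=[1/2,3/2]$, whereas $X_{rob}(\gamma)=\{1\}$ for every $\gamma$. Here $P$ is not compact, and Step 1 fails because $g_1\equiv-1/4$.
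>
> With $P=[-R,R]$ and $R>1/4$, the constraints become $(x-1)^2\le1/4$ and $(x-1)^2+R\le 1/4+\alpha R$. Then $\alpha_{sat}=1-1/(4R)$ and $X_{sat}=\{1\}$, as Theorem 2 requires. The failure on $\mathbb R$ thus disappears once the parameter set is bounded, although the cost is still affine in $p$.

## 3. Conclusion

Optimality of $\alpha_{sat}$ forces the worst-case cost of every decision to reach the line $f_0+\alpha_{sat}\gamma$ somewhere. Convexity prevents two decisions from doing so on disjoint intervals. All decisions therefore reach the line at a common radius, and at that radius every satisficing solution is robust.

## References

Bohnenblust HF, Karlin S, Shapley LS (1950) Games with continuous, convex pay-off. *Contributions to the Theory of Games I*, Annals of Mathematics Studies 24 (Princeton University Press), 181–192.

Joó I (1980) A simple proof for von Neumann's minimax theorem. *Acta Scientiarum Mathematicarum (Szeged)* 42:91–94.

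Kneser H (1952) Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences, Paris* 234:2418–2420.

Komiya H (1988) Elementary proof for Sion's minimax theorem. *Kodai Mathematical Journal* 11(1):5–7.

Kurtz J, van Parys BPG (2026) Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948.

Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Operations Research* 71(1):61–82.

Sion M (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8(1):171–176.

Wang Z, Ran L, Zhou M, He L (2025) On the equivalence and performance of distributionally robust optimization and robust satisficing models. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2023.0531.

Zhao L, Jiang H, Qi W (2026) Conformal robustness in prediction-driven decision-making. arXiv:2609.23170.

## A. Supporting Remark on Infinite Costs

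The general setting of Kurtz and van Parys (2026) allows costs in $[0,\infty]$. Theorem 2 also holds for such costs.

Suppose that $f(x,p)=\infty$ for some $p\in P_\infty$, and let $q\in P_\infty$. Concavity gives $f(x,tp+(1-t)q)=\infty$ for all $t\in(0,1)$. Letting $t\downarrow0$, upper semicontinuity gives $f(x,q)=\infty$. So $f(x,\cdot)$ is either finite everywhere or infinite everywhere on $P_\infty$.

The argument for $X_{sat}\ne\emptyset$ is unchanged. Decisions with infinite cost are infeasible in (SAT) and are never robustly optimal. The remaining decisions form the nonempty convex set $X':=\{x\in X:f(x,p_0)<\infty\}$. Steps 1–3 use the convexity of $X$ but not its compactness, so they apply with $X'$ in place of $X$.
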